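\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\jnt}{\mathrm{joint}}
\newcommand{\task}{\mathrm{task}}
\newcommand{\env}{\mathrm{env}}
\newcommand{\KL}{\mathrm{KL}}

\title{Task-Information Generalization Bounds for Meta-Learning:\\
A $1/m$ Within-Task Rate with the Optimal Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The information-theoretic bounds of Jose and Simeone on the average meta-generalization gap contain a within-task term of order $\sqrt{I(W;Z^m|T)/m}$. Here $W$ is the model learned from $m$ samples $Z^m$ of a task $T$. This term would remain valid if the base-learner were told the task. We use the fact that it is not. We prove bounds that contain their mutual information and individual task mutual information bounds as special cases. Any part of the loss that admits a \emph{score}, an integration-by-parts condition on the task environment, contributes only $\sqrt{2\nu^2I(W;T)}/m$, where $\nu^2$ is the sub-Gaussian constant of the score. For this part the rate improves from $m^{-1/2}$ to $m^{-1}$, and only information about the task is charged. A converse on product environments shows that the score condition is necessary and that the constant is optimal. Scores exist for Dirichlet and Gaussian environments and, for smooth losses, for an arbitrarily small random perturbation of any environment. In the latter case every base-learner, including a deterministic one, has a within-task gap of order $1/m$ up to logarithmic factors. In Bernoulli parameter estimation, the new bound can be smaller by a factor of order $\sqrt m$ than every bound that conditions on the task, and than the known square-root bounds that condition on a supersample.
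\end{abstract}

\section{Introduction}

A meta-learner uses data from past tasks to choose the inductive bias of a learning algorithm, such as its initialization or the center of its regularizer. In Baxter's model \cite{baxter}, the tasks are drawn independently from a \emph{task environment}. The meta-learner sees data sets $Z^m_1,\dots,Z^m_N$ from $N$ tasks and returns a hyperparameter $U$. A \emph{base-learner} then uses $U$ and $m$ samples $Z^m=(Z_1,\dots,Z_m)$ of a new task $T$ to return a model $W$. The \emph{average meta-generalization gap} is the expected amount by which the loss on the new task exceeds the loss seen in meta-training.

Jose and Simeone \cite{js} bounded this gap in terms of mutual information (MI). When the same per-task data are used for training and evaluation, their individual task MI (ITMI) bound reads
\begin{equation}\label{eq:js}
|\Delta^{\jnt}|\le \frac1N\sum_{i=1}^N\sqrt{2\sigma^2I(U;Z^m_i)}
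+\E\bigg[\frac1m\sum_{j=1}^m\sqrt{2\delta_T^2\,I_T(W;Z_j)}\bigg].
\end{equation}
Here $\sigma^2$ and $\delta_\tau^2$ are sub-Gaussian constants and $I_\tau$ is the MI given $T=\tau$.

The second term of \eqref{eq:js} comes from bounding the gap of each task separately and then averaging. That argument applies equally to a base-learner that knows $T$. Such a learner can see how the sample deviates from the population and fit the deviation. An actual base-learner sees only the sample. In a diverse environment it cannot tell an unusual sample of one task from a typical sample of a nearby task, and this limits how much it can overfit on average. This paper quantifies that effect.

\subsection{Main Contributions}

\noindent$\bullet$ Our main result, Theorem~\ref{thm:joint}, strengthens \eqref{eq:js} in the same model. For any splitting $l=f+r$ of the loss in which $f$ has a $\nu^2$-sub-Gaussian score depending on the task, and $r$ is $\rho_\tau^2$-sub-Gaussian under task $\tau$,
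\begin{equation}\label{eq:intro}
|\Delta^{\jnt}|\le \frac1N\sum_{i=1}^N\sqrt{2\sigma^2I(U;Z^m_i)}
+\frac{\sqrt{2\nu^2I(W;T)}}{m}
+\E\bigg[\frac1m\sum_{j=1}^m\sqrt{2\rho_T^2\,I_T(W;Z_j)}\bigg].
\end{equation}
The choice $f=0$ gives \eqref{eq:js}, so the best splitting is never worse. The choice $r=0$ removes the last term.

\smallskip\noindent$\bullet$ Theorem~\ref{thm:sep} is the counterpart for separate within-task training and test sets. It contains the corresponding ITMI bound, and it produces a $1/N$ term when the environment is itself random.

\smallskip\noindent$\bullet$ Theorem~\ref{thm:converse} is a converse. Over products of any given environment, the within-task bound $\sqrt{2\nu^2I(W;T)}/m$ holds for all $m$ and all base-learners \emph{if and only if} a $\nu^2$-sub-Gaussian score exists.

\smallskip\noindent$\bullet$ We compute scores for Dirichlet and Gaussian environments. The resulting bounds depend explicitly on task similarity, which in \cite[Section 4.3]{js} was expected to require a different performance metric. Proposition~\ref{prop:barrier} gives a separation of order $\sqrt m$ from earlier bounds. Theorem~\ref{thm:smooth} treats small perturbations of arbitrary environments.

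\subsection{Related Work}

The bounds of \cite{js} build on those of Russo and Zou \cite{rz}, Xu and Raginsky \cite{xr} and Bu et al.\ \cite{bu}. They have since been refined through conditional MI (CMI) \cite{rez}, one-step derivations \cite{chen}, evaluated CMI \cite{hd}, and sample-wise and loss-based quantities \cite{wen}. We compare with these works in Section~\ref{sec:param}. Task similarity is studied in \cite{js2} for an absolute version of the gap. In single-task learning, fast rates have been obtained under central conditions on the learning problem \cite{wu} and for the quadratic Gaussian problem \cite{zhou}. Our fast rate comes from the environment and holds for arbitrary learners.

The closest probabilistic work is that of Berti et al.\ \cite{berti}. They study the uniform distance between the empirical and predictive distributions of an exchangeable sequence. They note that it is at most $\alpha/m$ under a Dirichlet prior with concentration $\alpha$, and they extend this rate to certain absolutely continuous modifications. The martingale identity in Appendix~\ref{app:converse} appears in their proof. Their estimates are uniform over a class and involve no information measure, whereas ours depend on the learner and not on the size of the class. Elder \cite{elder} uses a common prior to model a data analyst who does not know the population. We borrow his martingale proof of sub-Gaussianity for Dirichlet priors.

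Integration by parts over a prior is classical, and underlies Stein's lemma and the van Trees inequality. It is also the basis of fingerprinting lemmas and score attacks \cite{kms,cwz}, which give lower bounds for private estimation and on the MI of accurate learners \cite{livni}. We use it to obtain upper bounds on the generalization gap.

\subsection{Notation}

All spaces are standard Borel, all functions are measurable, and logarithms are natural. We write $I_\tau(A;B)=I(A;B|T=\tau)$, so that $I(A;B|T)=\E[I_T(A;B)]$. Expectations given $Z^m=z^m$ refer to one fixed version of the posterior law of $T$. Losses are real-valued, and the training and test losses of the learned models are assumed to be integrable. A bound containing an infinite MI is read as $+\infty$.

\section{Problem Definition}

\subsection{Generalization Gap for Single-Task Learning}

A task $\tau$ has a data distribution $P_{Z|\tau}$. For a loss $l(w,z)$, the generalization and training losses of a model $w$ are
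\[
L_g(w|\tau)=\E_{P_{Z|\tau}}[l(w,Z)],\qquad L_t(w|Z^m)=\frac1m\sum_{j=1}^m l(w,Z_j).
\]
Let $T\sim P_T$, and let $Z_1,\dots,Z_m$ be i.i.d.\ with law $P_{Z|T}$ given $T$. The learner sees only the data, so its output $W$ satisfies the Markov relation
\begin{equation}\label{eq:markov}
T\to Z^m\to W .
\end{equation}
The gap of task $\tau$ and the average within-task gap are
\begin{equation}\label{eq:taskgap}
\Delta(\tau)=\E\big[L_g(W|\tau)-L_t(W|Z^m)\,\big|\,T=\tau\big],\qquad \Delta^{\task}=\E[\Delta(T)].
\end{equation}

\subsection{Generalization Gap for Meta-Learning}

We follow \cite{js}. The pairs $(T_i,Z^m_i)$, $i=1,\dots,N$, and the meta-test pair $(T,Z^m)$ are i.i.d. The meta-learner draws $U$ from a kernel $P_{U|Z^m_{1:N}}$.

\subsubsection{Separate Within-Task Training and Test Sets}

As in MAML \cite{maml}, each data set is divided as $Z^m=(Z^{\rm tr},Z^{\rm te})$, and the base-learner is a kernel $P_{W|Z^{\rm tr},u}$. The per-task training loss is $L^{\sep}_t(u|Z^m)=\E_{P_{W|Z^{\rm tr},u}}[L_t(W|Z^{\rm te})]$. With $W$ trained on the meta-test task using $U$, the average meta-generalization gap is
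\[
\Delta^{\sep}=\E\Big[L_g(W|T)-\frac1N\sum_{i=1}^NL^{\sep}_t(U|Z^m_i)\Big].
\]

\subsubsection{Joint Within-Task Training and Test Sets}

As in Reptile \cite{reptile}, the base-learner $P_{W|Z^m,u}$ is trained and evaluated on all of $Z^m$. The per-task training loss is $L^{\jnt}_t(u|Z^m)=\E_{P_{W|Z^m,u}}[L_t(W|Z^m)]$, and
\[
\Delta^{\jnt}=\E\Big[L_g(W|T)-\frac1N\sum_{i=1}^NL^{\jnt}_t(U|Z^m_i)\Big].
\]
Since $U$ is independent of $(T,Z^m)$, the meta-test variables satisfy \eqref{eq:markov}. Adding and subtracting $\E[L_t(W|Z^m)]=\E[L^{\jnt}_t(U|Z^m)]$ gives the decomposition used in \cite{js}:
\begin{equation}\label{eq:decomp}
\Delta^{\jnt}=\Delta^{\env}+\Delta^{\task},\qquad
\Delta^{\env}=\frac1N\sum_{i=1}^N\E\big[L^{\jnt}_t(U|Z^m)-L^{\jnt}_t(U|Z^m_i)\big].
\end{equation}

\section{Information-Theoretic Generalization Bounds for a Random Task}

\subsection{Preliminaries}

A random variable $X$ is $\sigma^2$-sub-Gaussian if $\log\E[e^{\lambda(X-\E X)}]\le\lambda^2\sigma^2/2$ for all $\lambda\in\R$. We call a function $h$ \emph{$\sigma^2$-sub-Gaussian for the pair $(A,B)$} if one of the following holds:
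\begin{itemize}
\item[(a)] $h(a,B)$ is $\sigma^2$-sub-Gaussian for every $a$;
\item[(b)] $h(A,B')$ is $\sigma^2$-sub-Gaussian, where $B'$ is a copy of $B$ independent of $A$.
\end{itemize}
These are the two alternatives allowed in \cite{js}. We use the following known estimate.

\begin{lemma}[Decoupling estimate \cite{rz,xr,bu}]\label{lem:dec}
Let $h$ be $\sigma^2$-sub-Gaussian for $(A,B)$, let $\bar h(a)=\E[h(a,B)]$, and suppose $I(A;B)<\infty$. Then $h(A,B)-\bar h(A)$ is integrable and
\[
\big|\E[h(A,B)-\bar h(A)]\big|\le\sqrt{2\sigma^2I(A;B)} .
\]
\end{lemma}

For independent $B_1,\dots,B_n$, the chain rule and Jensen's inequality give \cite{bu}
\begin{equation}\label{eq:super}
\frac1n\sum_{j=1}^n\sqrt{I(A;B_j)}\le\sqrt{\frac{I(A;B_1,\dots,B_n)}{n}} .
\end{equation}

\subsection{Scores}

For a function $f(w,z,\tau)$, put
\[
\Delta f(w|z^m,\tau)=\E_{P_{Z|\tau}}[f(w,Z,\tau)]-\frac1m\sum_{j=1}^mf(w,z_j,\tau).
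\]

\begin{definition}\label{def:score}
Let $V$ be a function of $(T,Z^m)$. We call $s(w,V)$ a \emph{score} of $f$ if $\E[s(w,V)]=0$ for every $w$ and if, for almost every $z^m$,
\begin{equation}\label{eq:score}
\E[s(w,V)\,|\,Z^m=z^m]=-m\,\E[\Delta f(w|z^m,T)\,|\,Z^m=z^m]\qquad\text{for all }w .
\end{equation}
\end{definition}

The main case is $V=T$, with $s$ not depending on $m$. To motivate the name, suppose that $T\in\R^d$ has a smooth density $\pi$ and that the data have smooth densities $p_\tau$. Take $f=\langle a(w,\tau),\nabla_\tau\log p_\tau(z)\rangle$ for a vector field $a$. If there are no boundary terms, integration by parts in $\tau$ gives \eqref{eq:score} with $s=-\operatorname{div}_\tau(a\pi)/\pi$. One should therefore think of $f$ as the component of the loss along the directions in which the tasks vary. In each application below we verify \eqref{eq:score} directly.

\subsection{Score Bound}

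\begin{assumption}\label{as:split}
The loss splits as $l(w,z)=f(w,z,\tau)+r(w,z,\tau)$, where:
\begin{itemize}
\item[(a)] $\Delta f(W|Z^m,T)$ is integrable, and $f$ has a score such that $s(w,V)$ is $\nu^2$-sub-Gaussian for every $w$;
\item[(b)] for every $\tau$ and $j$, given $T=\tau$, the function $r(\cdot,\cdot,\tau)$ is $\rho_\tau^2$-sub-Gaussian for $(W,Z_j)$.
\end{itemize}
\end{assumption}

The assumption on the loss in \cite{js} is the case $f=0$, $\rho_\tau=\delta_\tau$.

\begin{lemma}\label{lem:main}
Under Assumption~\ref{as:split}, every learner satisfying \eqref{eq:markov} obeys
\begin{equation}\label{eq:main}
|\Delta^{\task}|\le\frac{\sqrt{2\nu^2I(W;V)}}{m}
+\E\bigg[\frac1m\sum_{j=1}^m\sqrt{2\rho_T^2\,I_T(W;Z_j)}\bigg].
\end{equation}
Here and below, the term belonging to $f$ or to $r$ is omitted if that function is identically zero.
\end{lemma}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

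In every environment, a bounded loss has a score with $V=Z^m$, namely
\begin{equation}\label{eq:M}
M_m(w)=\sum_{j=1}^ml(w,Z_j)-m\,\E[L_g(w|T)\,|\,Z^m].
\end{equation}
If $l(w,Z)$ is $\delta^2$-sub-Gaussian under every task, then $M_m(w)$ is $m\delta^2$-sub-Gaussian by the conditional Jensen inequality. This worst case gives the usual rate $m^{-1/2}$. The gain in diverse environments is that the sub-Gaussian constant stays bounded as $m$ grows.

\section{Information-Theoretic Generalization Bounds for Meta-Learning}

\subsection{Bound with Separate Within-Task Training and Test Sets}

With separate sets the gap arises only at the environment level. The hidden variable at that level is the environment, so in this subsection we allow it to be random. Let $\Theta$ be a random variable that the learners do not observe. Given $\Theta$, all tasks are i.i.d.\ with law $P_{T|\Theta}$, and $\Delta^{\sep}$ includes the average over $\Theta$. We write $I_\theta$ for the MI given $\Theta=\theta$. The model of \cite{js} is the case of constant $\Theta$.

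\begin{theorem}\label{thm:sep}
Suppose that Assumption~\ref{as:split} holds after the substitution
\begin{equation}\label{eq:sub}
(T,\ Z_j,\ m,\ W,\ l)\ \longrightarrow\ \big(\Theta,\ (T_i,Z^m_i),\ N,\ U,\ L^{\sep}_t\big),
\end{equation}
with $V_0,\nu_0,\sigma_\theta$ in the roles of $V,\nu,\rho_\tau$. Then every meta-learner obeys
\begin{equation}\label{eq:sep}
|\Delta^{\sep}|\le\frac{\sqrt{2\nu_0^2I(U;V_0)}}{N}
+\E\bigg[\frac1N\sum_{i=1}^N\sqrt{2\sigma_\Theta^2\,I_\Theta(U;Z^m_i)}\bigg].
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

For constant $\Theta$ and $f=0$, this is \cite[Theorem 2]{js}, which implies \cite[Theorem 1]{js} by \eqref{eq:super}. Corollary~\ref{cor:env} gives an application with $f\neq0$.

\subsection{Bound with Joint Within-Task Training and Test Sets}

We return to a fixed environment. No change of model is needed at the task level, since the task is already random.

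\begin{theorem}\label{thm:joint}
Suppose that $L^{\jnt}_t$ is $\sigma^2$-sub-Gaussian for each pair $(U,Z^m_i)$, and that Assumption~\ref{as:split} holds for the meta-test variables $(T,Z^m,W)$. Then
\begin{equation}\label{eq:joint}
|\Delta^{\jnt}|\le\frac1N\sum_{i=1}^N\sqrt{2\sigma^2I(U;Z^m_i)}
+\frac{\sqrt{2\nu^2I(W;V)}}{m}
+\E\bigg[\frac1m\sum_{j=1}^m\sqrt{2\rho_T^2\,I_T(W;Z_j)}\bigg].
\end{equation}
In particular, if the loss itself has a $\nu^2$-sub-Gaussian score $s(w,T)$, then
\begin{equation}\label{eq:jointpure}
|\Delta^{\jnt}|\le\frac1N\sum_{i=1}^N\sqrt{2\sigma^2I(U;Z^m_i)}+\frac{\sqrt{2\nu^2I(W;T)}}{m}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

For $f=0$, this is \cite[Theorem 4]{js}, which implies \cite[Theorem 3]{js} by \eqref{eq:super}. To interpret \eqref{eq:jointpure}, note that \eqref{eq:markov} gives
\[
I(W;Z^m)=I(W;T)+I(W;Z^m|T).
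\]
The MI bound of \cite{js} charges the second summand, which measures what the learner retains of the sampling noise. The bound \eqref{eq:jointpure} charges only the first. Since $I(W;T)\le I(Z^m;T)$, it can be small even for a deterministic base-learner that stores its entire training set.

\subsection{Discussion on Bounds}

We now show that the within-task term of \eqref{eq:jointpure} has the right hypothesis and the right constant. Fix any environment and any bounded function $g$ of a data point. Its \emph{$d$-fold product problem} is defined as follows. A task consists of $d$ independent tasks $T(1),\dots,T(d)$ from the environment. A data point has conditionally independent coordinates $Z(k)\sim P_{Z|T(k)}$. The models are $w\in\{1,\dots,d\}$, and $l(w,z)=g(z(w))$.

Let $M_m$ be the variable \eqref{eq:M} for the loss $g$ in the original environment, and let $\nu_m^2$ be its smallest sub-Gaussian constant.

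\begin{theorem}\label{thm:converse}
For each $m$, the smallest $C$ such that
\begin{equation}\label{eq:C}
|\Delta^{\task}|\le\frac{\sqrt{2C\,I(W;Z^m)}}{m}
\end{equation}
holds for all $d$ and all base-learners is $\nu_m^2$. The sequence $\nu_m^2$ is nondecreasing. Moreover, for every $C\ge0$ the following are equivalent.
\begin{itemize}
\item[(i)] Some $C$-sub-Gaussian $s(T)$ is a score of $g$ for every $m$.
\item[(ii)] $|\Delta^{\task}|\le\sqrt{2C\,I(W;T)}/m$ for all $m$, all $d$ and all base-learners.
\item[(iii)] Inequality \eqref{eq:C} holds for all $m$, all $d$ and all base-learners.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:converse}.\end{proof}

By monotonicity, no bound of this form decays faster than $1/m$ unless every $M_m$ vanishes. The implication from (iii) to (ii) says that a $1/m$ bound in terms of the total information automatically holds, with the same constant, in terms of the task information. The theorem also identifies cases with no gain. If the environment consists of a single task, then $\nu_m^2\ge m\operatorname{Var}g(Z)$, and the rate $m^{-1/2}$ is correct.

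Like \eqref{eq:js}, our bounds concern the signed average of $\Delta(T)$. For regularized empirical risk minimization they also bound $\E|\Delta(T)|$. Indeed, let $W$ minimize $L_t(w|Z^m)+R(w,U)$, with $R(W,U)$ integrable. Let $W'$ be the output for the same $U$ on a fresh data set of the same task. Then
\[
\E[L_t(W|Z^m)+R(W,U)\,|\,T]\le\E[L_t(W'|Z^m)+R(W',U)\,|\,T]=\E[L_g(W|T)+R(W,U)\,|\,T],
\]
so $\Delta(T)\ge0$ almost surely.

\section{Applications}

By \eqref{eq:decomp}, each bound on $\Delta^{\task}$ below can replace the second term of \eqref{eq:js}.

\subsection{Parameter Estimation}\label{sec:param}

\subsubsection{Dirichlet and Gaussian Environments}

\begin{proposition}\label{prop:conj}
The following bounds hold for every base-learner and every meta-learner.
\begin{itemize}
\item[(a)] Let $P_{Z|T}$ be a Dirichlet process with concentration $\alpha$ and mean $P_0$ on any sample space, and let $l$ take values in $[0,1]$. Then $s(w,T)=\alpha\big(L_g(w|T)-\E_{P_0}[l(w,Z)]\big)$ is a score of $l$, and
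\[
|\Delta^{\task}|\le\min\bigg\{\frac1m\sqrt{\frac{\alpha\,I(W;T)}{2}},\ \sqrt{\frac{\alpha}{\alpha+m}\cdot\frac{I(W;Z^m)}{2m}}\bigg\}.
\]
\item[(b)] Let $T\sim\mathcal N(0,\kappa^2\mathrm{Id})$ and $P_{Z|\tau}=\mathcal N(\tau,\delta^2\mathrm{Id})$ in $\R^d$, and let $l(w,z)=-\langle w,z\rangle$ with $\|w\|_2\le1$. Then
\[
|\Delta^{\task}|\le\frac{\delta^2\sqrt{2I(W;T)}}{\kappa m}.
\]
\end{itemize}
\end{proposition}
\begin{proof}See Appendix~\ref{app:examples}.\end{proof}

The parameters $\alpha$ and $1/\kappa^2$ measure task similarity. At a fixed level of information, more similar tasks thus allow more within-task overfitting. A uniform estimate in the manner of \cite{berti} gives $\alpha/m$ in (a). In (b), the largest gap over all base-learners has order $\delta^2\sqrt d/(\kappa m)$ once $m\kappa^2\ge\delta^2$. Proposition~\ref{prop:conj} improves on these by factors of order $\sqrt{I(W;T)/\alpha}$ and $\sqrt{I(W;T)/d}$ when the information is small.

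\subsubsection{Comparison with Earlier Bounds}

Consider the Bernoulli problem of \cite[Section 5.1]{js}, with $l(w,z)=(w-z)^2$ and $w\in[0,1]$, but let the mean $T$ be uniform on $[0,1]$. This is a Dirichlet environment with $\alpha=2$. Its score $s(w,T)=(1-2w)(2T-1)$ is $1/3$-sub-Gaussian, because $\sinh(\lambda)/\lambda\le e^{\lambda^2/6}$. The difference $L_g-L_t$ is affine in $w$, so replacing $W$ by a $\mathrm{Bernoulli}(W)$ draw leaves the gap unchanged. Hence, for every base-learner,
\begin{equation}\label{eq:bern}
|\Delta^{\task}|\le\frac{\sqrt{(2/3)\log2}}{m}<\frac{0.68}{m}.
\end{equation}
Bounds that treat the tasks one at a time cannot give this rate.

\begin{proposition}\label{prop:barrier}
Let $K=\sum_jZ_j$. Consider the base-learner that ignores $u$ and outputs $W\in\{0,1\}$ with $P(W=1|Z^m)=\frac12\big(1+\sin(K/\sqrt m)\big)$. Then
\[
\lim_{m\to\infty}\sqrt m\,\E|\Delta(T)|=\frac2\pi\int_0^1\mu(1-\mu)e^{-\mu(1-\mu)/2}\,d\mu>0.09 .
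\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:examples}.\end{proof}

Take this base-learner and a constant $U$, so that $\Delta^{\jnt}=\Delta^{\task}$ obeys \eqref{eq:bern}. Any average of per-task bounds on $|\Delta(\tau)|$ is at least $0.09/\sqrt m$ for large $m$, however sharp the single-task bound may be. This includes \eqref{eq:js}. It also includes the joint-training bound of \cite{chen}, which here reduces to $\sqrt{I(W;Z^m)/(2m)}\ge\sqrt{I(W;Z^m|T)/(2m)}$.

The same order applies to the square-root evaluated CMI bounds of \cite[Theorems 1 and 2]{hd}, to the bound of \cite{rez} that they imply, and to their sample-wise, supersample-conditioned counterparts in \cite{wen}. For each pair of tasks $(T,T')$ in the supersample, these bounds dominate the absolute conditional mean, given the supersample, of test loss minus training loss. By Jensen's inequality they are at least
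\[
\tfrac12\E|\Delta(T)+\Delta(T')|\ge\tfrac12\big(\E|\Delta(T)|-|\Delta^{\task}|\big)=\Omega(m^{-1/2}).
\]
This argument does not cover the bounds in \cite{wen} that do not condition on the supersample, and we claim no ordering with them. The loss-based ones take as input the joint law of the training and test losses, which already determines the gap.

\subsection{Randomly Perturbed Task Environments}

Let $\phi_1,\phi_2,\dots$ be functions of a data point with $\sum_k\|\phi_k\|_\infty<\infty$ and $\sum_k\phi_k(z)^2\le1$ for all $z$. Define the kernel $\mathsf k(z,z')=\sum_k\phi_k(z)\phi_k(z')$ and its maximal information gain \cite{srinivas},
\[
\gamma_m=\sup_{x_1,\dots,x_m}\frac12\log\det\Big(\mathrm{Id}+[\mathsf k(x_a,x_b)]_{a,b\le m}\Big).
\]
Draw $T_0$ from an \emph{arbitrary} environment, and independently draw a sequence $\xi$ of i.i.d.\ standard Gaussians. For $0<\epsilon\le1$, the perturbed task $T=(T_0,\xi)$ has data distribution
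\begin{equation}\label{eq:tilt}
P_{Z|T}(dz)\propto e^{\epsilon G(z)}P_{Z|T_0}(dz),\qquad G=\sum_k\xi_k\phi_k .
\end{equation}
The perturbation is small: Jensen's inequality gives $\E[\KL(P_{Z|T_0}\|P_{Z|T})]\le\epsilon^2/2$.

\begin{theorem}\label{thm:smooth}
Suppose that $|l(w,z)-\sum_ka_k(w)\phi_k(z)|\le\eta$ and $\sum_ka_k(w)^2\le B^2$ for all $w$ and $z$. In the environment \eqref{eq:tilt}, every base-learner and every meta-learner obey
\[
|\Delta^{\task}|\le\frac{B\sqrt{2I(W;\xi)}}{\epsilon m}+\eta\sqrt{\frac{2I(W;Z^m|T)}{m}},
\qquad I(W;\xi)\le7\gamma_m .
\]
If $\eta=0$, then $|\Delta^{\task}|\le B\sqrt{14\gamma_m}/(\epsilon m)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:smooth}.\end{proof}

With $d$ features we have $\gamma_m\le\frac d2\log(1+m/d)$, since the kernel matrix has rank at most $d$ and trace at most $m$. This covers the squared loss of bounded linear predictors on bounded data.

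For an infinite-dimensional example, take the kernel $e^{-\|z-z'\|_2^2/2}$ on a compact convex subset of $\R^d$. Its features $e^{-\|z\|_2^2/2}z^\beta/\sqrt{\beta!}$, indexed by multi-indices $\beta$, meet our conditions, and $\gamma_m=O((\log m)^{d+1})$ by \cite[Theorem 5]{srinivas}. For losses in a ball of the associated Hilbert space and fixed $\epsilon$, the within-task gap is therefore $O((\log m)^{(d+1)/2}/m)$. This requires no noise, stability or convexity in the base-learner. It holds, for instance, for gradient descent run for any number of steps.

The same construction applies at the environment level.

\begin{corollary}\label{cor:env}
Let the hyperparameter set $\mathcal U$ be finite and let $l$ be bounded. Suppose that replacing one sample changes $L^{\sep}_t(u|z^m)$ by at most $c/m$. Put $h(u,\tau)=\E[L^{\sep}_t(u|Z^m)|T=\tau]$. Let $(\Theta_u)_{u\in\mathcal U}$ be i.i.d.\ standard Gaussians, and perturb an arbitrary $P_T$ to $P_{T|\Theta}(d\tau)\propto\exp\big(\epsilon\sum_u\Theta_uh(u,\tau)\big)P_T(d\tau)$. Then every meta-learner obeys
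\[
|\Delta^{\sep}|\le\frac{\sqrt{2I(U;\Theta)}}{\epsilon N}+c\,\sqrt{\frac{I(U;Z^m_{1:N}|\Theta)}{2Nm}} .
\]
\end{corollary}
\begin{proof}See Appendix~\ref{app:smooth}.\end{proof}

\section{Conclusions}

A base-learner does not observe its task, and using this fact strengthens the MI and ITMI bounds for meta-learning. The part of the loss that has a score is controlled at rate $1/m$ by information about the task, and only the remainder is subject to the earlier bound. On product problems, both the score condition and the constant are exact. The faster rate requires diversity among the tasks, and our $1/N$ term requires a random environment. We have not determined the exact worst case when both parts of the splitting are present.

\appendix

\section{Proofs of Lemma~\ref{lem:main}, Theorem~\ref{thm:sep} and Theorem~\ref{thm:joint}}\label{app:main}

\emph{Lemma~\ref{lem:main}.} We may assume that the right-hand side of \eqref{eq:main} is finite. We have
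\[
L_g(W|T)-L_t(W|Z^m)=\Delta f(W|Z^m,T)+\Delta r(W|Z^m,T).
\]
The left-hand side and the first summand are integrable, and hence so is the second.

Apply Lemma~\ref{lem:dec} with $A=W$, $B=V$ and $h=s$. Since $\bar h=0$, the variable $s(W,V)$ is integrable and
\begin{equation}\label{eq:a1}
|\E[s(W,V)]|\le\sqrt{2\nu^2I(W;V)} .
\end{equation}
By \eqref{eq:markov}, the conditional law of $T$ given $(Z^m,W)=(z^m,w)$ is its posterior given $Z^m=z^m$. Integrating \eqref{eq:score} against the joint law of $(Z^m,W)$ therefore gives
\begin{equation}\label{eq:a2}
\E[\Delta f(W|Z^m,T)]=-\frac1m\,\E[s(W,V)].
\end{equation}

Next fix $\tau$. Under the conditional law given $T=\tau$, apply Lemma~\ref{lem:dec} with $A=W$, $B=Z_j$ and $h=r(\cdot,\cdot,\tau)$. Averaging over $j$ gives
\begin{equation}\label{eq:a3}
\big|\E[\Delta r(W|Z^m,\tau)\,|\,T=\tau]\big|\le\frac1m\sum_{j=1}^m\sqrt{2\rho_\tau^2I_\tau(W;Z_j)} .
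\end{equation}
Average \eqref{eq:a3} over $\tau$ and combine it with \eqref{eq:a1} and \eqref{eq:a2}. If $f$ or $r$ is identically zero, the corresponding step is not needed. \qed

\medskip\noindent\emph{Theorem~\ref{thm:sep}.} Given the task, the test set is independent of the training set. Hence $\E[L_g(W|T)]=\E[L^{\sep}_t(U|Z^m)]$. Given $\Theta$, the pairs $(T_i,Z^m_i)$ are i.i.d., and $(T,Z^m)$ is a further copy that is independent of them and of $U$. Thus $\Delta^{\sep}$ is exactly the average gap \eqref{eq:taskgap} after the substitution \eqref{eq:sub}. The meta-learner does not observe $\Theta$, so \eqref{eq:markov} also holds after the substitution. Given $\Theta$ and $Z^m_i$, the task $T_i$ is independent of the other data sets, and hence of $U$. Therefore $I_\theta(U;T_i,Z^m_i)=I_\theta(U;Z^m_i)$, and Lemma~\ref{lem:main} gives \eqref{eq:sep}. \qed

\medskip\noindent\emph{Theorem~\ref{thm:joint}.} In \eqref{eq:decomp}, $Z^m$ is a copy of $Z^m_i$ that is independent of $U$. Lemma~\ref{lem:dec} bounds the absolute value of the $i$th expectation in $\Delta^{\env}$ by $\sqrt{2\sigma^2I(U;Z^m_i)}$. Lemma~\ref{lem:main} bounds $|\Delta^{\task}|$. \qed

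\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

\emph{The constant for fixed $m$.} In the $d$-fold product problem, let $M_m(k)$ be the variable $M_m$ computed from the $k$th coordinates of the data. These $d$ variables are i.i.d., bounded and centered. Since the coordinates are independent, $M_m(w)$ is the score \eqref{eq:M} of the product problem. Lemma~\ref{lem:main} gives \eqref{eq:C} with $C=\nu_m^2$, and \eqref{eq:a2} gives $\E[M_m(W)]=-m\Delta^{\task}$.

Conversely, suppose that \eqref{eq:C} holds for all $d$ and all base-learners. Fix $\lambda\in\R$ and use the exponential selection rule (cf.\ \cite{rz})
\[
P(W=w|Z^m)=\frac{e^{\lambda M_m(w)}}{\sum_{k=1}^de^{\lambda M_m(k)}} .
\]
By symmetry $W$ is uniform. Writing $I=I(W;Z^m)=\E\log\big(d\,P(W|Z^m)\big)$, we obtain
\[
\E\log\Big(\frac1d\sum_{k=1}^de^{\lambda M_m(k)}\Big)=\lambda\,\E[M_m(W)]-I\le|\lambda|\sqrt{2CI}-I\le\frac{\lambda^2C}{2}.
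\]
As $d\to\infty$, the left-hand side tends to $\log\E[e^{\lambda M_m}]$, by the law of large numbers and bounded convergence. Hence $C\ge\nu_m^2$.

\medskip\noindent\emph{Monotonicity.} In the original environment, extend the data to an infinite sequence that is i.i.d.\ given $T$. Let $\mu_m$ be the conditional mean of $\E_{P_{Z|T}}[g(Z)]$ given $Z^m$, so that $M_m=\sum_{j\le m}g(Z_j)-m\mu_m$. Both $g(Z_{m+1})$ and $\mu_{m+1}$ have conditional mean $\mu_m$ given $Z^m$. Hence, as in \cite{berti},
\[
\E[M_{m+1}|Z^m]=\sum_{j\le m}g(Z_j)+\mu_m-(m+1)\mu_m=M_m .
\]
The conditional Jensen inequality now gives $\nu_m^2\le\nu_{m+1}^2$.

\medskip\noindent\emph{The equivalence.} If (i) holds, then $s(T(w))$ is a score of the loss in the product problem, and Lemma~\ref{lem:main} gives (ii). Statement (ii) implies (iii) because $I(W;T)\le I(W;Z^m)$.

Assume (iii). By the first part, every $M_m$ is $C$-sub-Gaussian, so $\E[M_m^2]\le C$. The martingale $M_m$ therefore converges almost surely and in $L^2$ to a centered limit $M_\infty$, and $\E[M_\infty|Z^m]=M_m$. By Fatou's lemma, $M_\infty$ is $C$-sub-Gaussian.

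It remains to show that $M_\infty$ is a function of $T$. The law of $(T,Z^m)$ is invariant under permutations of the samples, so we may take $M_m$ to be a symmetric function of $Z^m$. Then $\limsup_mM_m$ is invariant under all finite permutations of the sequence. Given $T=\tau$ the sequence is i.i.d., so this limit is almost surely constant by the Hewitt--Savage zero--one law. Thus $M_\infty=s(T)$ almost surely, where $s(\tau)=\E[M_\infty|T=\tau]$. The identity $\E[s(T)|Z^m]=M_m$ is \eqref{eq:score}, which proves (i). \qed

\section{Details of the Examples}\label{app:examples}

\emph{Proposition~\ref{prop:conj}(a).} Fix $w$. Put $\mu_0=\E_{P_0}[l(w,Z)]$ and $\mu_m=\E[L_g(w|T)|Z^m]$. The posterior mean of a Dirichlet process is the mixture of $P_0$ and the empirical distribution with weights $\alpha/(\alpha+m)$ and $m/(\alpha+m)$ \cite{ferguson}. Hence
\[
(\alpha+m)\mu_m=\alpha\mu_0+\sum_{j\le m}l(w,Z_j).
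\]
It follows that $M_m(w)=\alpha(\mu_m-\mu_0)=\E[s(w,T)|Z^m]$, which is \eqref{eq:score}.

We bound the sub-Gaussian constants as in \cite{elder}. The $j$th increment of the martingale $M_m(w)$ is $\alpha(l(w,Z_j)-\mu_{j-1})/(\alpha+j)$. Given the past, it lies in an interval of length $\alpha/(\alpha+j)$. By Hoeffding's lemma, $M_m(w)$ is sub-Gaussian with constant
\[
\frac{\alpha^2}{4}\sum_{j=1}^m\frac1{(\alpha+j)^2}\le\frac{\alpha^2}{4}\Big(\frac1\alpha-\frac1{\alpha+m}\Big)=\frac{\alpha m}{4(\alpha+m)} .
\]
By the law of large numbers, $M_m(w)\to s(w,T)$ almost surely, so $s(w,T)$ is $\alpha/4$-sub-Gaussian. Apply Lemma~\ref{lem:main} with $r=0$, once with $V=T$ and once with $V=Z^m$. \qed

\medskip\noindent\emph{Proposition~\ref{prop:conj}(b).} Let $\bar Z$ be the sample mean. The posterior mean of $T$ is $\hat T=m\kappa^2\bar Z/(\delta^2+m\kappa^2)$, so $m(\bar Z-\hat T)=\delta^2\hat T/\kappa^2$. Since $\Delta l(w|Z^m,T)=\langle w,\bar Z-T\rangle$, the function $s(w,T)=-\delta^2\langle w,T\rangle/\kappa^2$ satisfies \eqref{eq:score}. It is a centered Gaussian with variance at most $\delta^4/\kappa^2$. Apply Lemma~\ref{lem:main} with $r=0$. The same identity shows that the largest gap over all base-learners is $\delta^2\E\|\hat T\|_2/(\kappa^2m)$. \qed

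\medskip\noindent\emph{Proposition~\ref{prop:barrier}.} Condition on $T=\mu$. Put $t=m^{-1/2}$ and $\chi=1-\mu+\mu e^{\mathrm it}$. Since $L_g(W|\mu)-L_t(W|Z^m)=(2W-1)(K/m-\mu)$, symmetry among the samples gives
\[
\Delta(\mu)=\E[\sin(tK)(Z_1-\mu)]=\mu(1-\mu)\operatorname{Im}\big[(e^{\mathrm it}-1)\chi^{m-1}\big].
\]
Uniformly in $\mu\in[0,1]$, we have $\log\chi=\mathrm i\mu t-\mu(1-\mu)t^2/2+O(t^3)$. Therefore
\[
\chi^{m-1}=e^{\mathrm i\mu\sqrt m-\mu(1-\mu)/2}\,(1+O(t)).
\]
Together with $e^{\mathrm it}-1=\mathrm it+O(t^2)$, this gives
\[
\sqrt m\,\Delta(\mu)=\mu(1-\mu)e^{-\mu(1-\mu)/2}\cos(\mu\sqrt m)+O(t).
\]
The function $|\cos|$ is periodic with mean $2/\pi$, and the factor in front of it is continuous. Integrating the absolute value over $\mu$ gives the stated limit. It is at least $\frac2\pi\cdot\frac16\,e^{-1/8}>0.09$. \qed

\section{Proofs of Theorem~\ref{thm:smooth} and Corollary~\ref{cor:env}}\label{app:smooth}

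\emph{The score.} Let $f(w,z)=\sum_ka_k(w)\phi_k(z)$, so that $|f|\le B$. Put $s(w,\xi)=\epsilon^{-1}\sum_ka_k(w)\xi_k$, with the value $0$ where the series diverges. For each $w$, this is a centered Gaussian with variance at most $B^2/\epsilon^2$.

Fix $T_0=\tau_0$ and $Z^m=z^m$. With respect to the Gaussian law of $\xi$, the posterior has density proportional to
\[
\Lambda(\xi)=\prod_{j=1}^m\frac{e^{\epsilon G(z_j)}}{\int e^{\epsilon G}\,dP_{Z|\tau_0}} .
\]
We have $|\log\Lambda|\le2\epsilon m\|G\|_\infty$ and $\|G\|_\infty\le\sum_k|\xi_k|\|\phi_k\|_\infty$. With $S=\sum_k\|\phi_k\|_\infty$, convexity gives $\E[e^{t\|G\|_\infty}]\le\E[e^{tS|\xi_1|}]<\infty$ for all $t>0$. Thus all positive and negative moments of $\Lambda$ are bounded uniformly in $\tau_0$ and $z^m$. Moreover,
\[
\frac{\partial\Lambda}{\partial\xi_k}=\epsilon\Lambda\sum_{j=1}^m\big(\phi_k(z_j)-\E_{P_{Z|T}}[\phi_k(Z)]\big).
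\]
Gaussian integration by parts gives $\E[\xi_k\Lambda]=\E[\partial\Lambda/\partial\xi_k]$. Multiply by $a_k(w)/\epsilon$ and sum over $k$. On the left, the series $\sum_ka_k(w)\xi_k$ converges in $L^2$ and $\Lambda\in L^2$. On the right, the series defining $f$ converges uniformly. We obtain
\[
\E[s(w,\xi)\Lambda]=-m\,\E[\Delta f(w|z^m,T)\Lambda]
\]
for all $w$, $z^m$ and $\tau_0$. Dividing by $\E[\Lambda]$ and averaging over the posterior of $T_0$ gives \eqref{eq:score} with $V=\xi$.

The remainder $r=l-f$ lies in $[-\eta,\eta]$, so it is $\eta^2$-sub-Gaussian. Lemma~\ref{lem:main}, inequality \eqref{eq:super} and Jensen's inequality give the first bound of the theorem.

\medskip\noindent\emph{The information.} By \eqref{eq:markov} and the independence of $\xi$ and $T_0$,
\[
I(W;\xi)\le I(Z^m;\xi)\le I(Z^m;\xi|T_0).
\]
It suffices to bound $I(Z^m;\xi)$ for a fixed $T_0=\tau_0$.

Introduce auxiliary observations $Y_t=G(x_t)+\zeta_t$, $t=1,\dots,m$, where the $\zeta_t$ are independent standard Gaussians, independent of everything else. The conditional variance $v_t(z)=\operatorname{Var}(G(z)|Y^{t-1})$ is nonrandom, at most $1$, and nonincreasing in $t$. Following the greedy rule used in \cite{srinivas}, choose $x_t$ with $v_t(x_t)\ge0.97\sup_zv_t(z)$. Let $v=\sup_zv_{m+1}(z)$. Since $\log(1+x)\ge x\log2$ on $[0,1]$,
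\begin{equation}\label{eq:greedy}
\gamma_m\ge I(\xi;Y^m)=\frac12\sum_{t=1}^m\log\big(1+v_t(x_t)\big)\ge\frac{0.97\log2}{2}\,mv\ge\frac{mv}{3}.
\end{equation}

Now condition on $Y^m=y$ and write $G=\hat G+D$. The conditional mean $\hat G$ is a bounded function, and each $D(z)$ is a centered Gaussian with variance at most $v$. Let $Q(dz)\propto e^{\epsilon\hat G(z)}P_{Z|\tau_0}(dz)$ and $J=I(\xi;Z_1|Y^m=y)$. Since $Q$ does not depend on $\xi$,
\[
J\le\E[\KL(P_{Z|T}\|Q)]=\epsilon\,\E[D(Z_1)]-\E\log\int e^{\epsilon D}\,dQ\le\epsilon\,\E[D(Z_1)].
\]
The last step uses Jensen's inequality and $\E\int D\,dQ=0$. In particular $J\le\epsilon\,\E\|D\|_\infty<\infty$. Lemma~\ref{lem:dec}, with $A=Z_1$, $B=\xi$ and $h(z,\xi)=D(z)$, gives $\E[D(Z_1)]\le\sqrt{2vJ}$. Hence $J\le2\epsilon^2v\le2v$.

The samples are i.i.d.\ given $(\xi,Y^m)$. Using \eqref{eq:greedy}, we conclude that
\[
I(\xi;Z^m)\le I(\xi;Y^m)+m\,I(\xi;Z_1|Y^m)\le\gamma_m+2mv\le7\gamma_m .
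\]
This proves Theorem~\ref{thm:smooth}. \qed

\medskip\noindent\emph{Corollary~\ref{cor:env}.} Split $L^{\sep}_t(u|z^m)$ into $f=h(u,\tau)$ and $r=L^{\sep}_t(u|z^m)-h(u,\tau)$. The posterior of $\Theta$ given the pairs $(T_i,Z^m_i)$ depends only on $T_1,\dots,T_N$. It has the form treated above, with the finitely many bounded features $h(u,\cdot)$. The integration by parts there did not use the normalization of the features. It shows that $s(u,\Theta)=\Theta_u/\epsilon$ is a score of $f$, so $\nu_0=1/\epsilon$.

Given the task, $r$ is centered, and it is $c^2/(4m)$-sub-Gaussian by the bounded differences inequality in its moment generating function form. The same therefore holds given $\Theta$. Theorem~\ref{thm:sep}, inequality \eqref{eq:super} and Jensen's inequality complete the proof. \qed

\end{document}
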